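\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\convd}{\overset{\mathcal{D}}{\Longrightarrow}}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}

\title{Asymptotic normality of the mass excess estimator for non-stationary processes -- a second moment approach}
\author{Claude}
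\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper is concerned with the central limit theorem of Dette and Wu (2019) for an estimator of the proportion of time in which the mean of a locally stationary time series exceeds its initial value by more than a given level. A short and self-contained proof is given, which needs neither a strong Gaussian approximation nor uniform convergence of the local linear estimator. The statistic is linearized by one elementary inequality, and one passage to the limit yields the variance for all critical orders and all ratios of the two bandwidths. As a by-product the conditions on the bandwidths and on the dependence are weakened. The printed statement of the theorem requires corrections, the most important of which concerns the centering in its first part. We give counterexamples and determine exactly when the printed centering is valid.
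\end{abstract}

\section{Introduction}\label{sec1}

In many applications of change point analysis the mean of a time series drifts gradually, and the question is whether the drift is large enough, and lasts long enough, to matter. For the model
\begin{equation}\label{model}
X_{i,n}=\mu(i/n)+\epsilon_{i,n},\qquad i=1,\dots,n,
\end{equation}
with a smooth function $\mu$ and locally stationary errors, \citet{DW} proposed to answer this question by means of the {\it excess measure}
\[
T_c^+=\lambda\big(\{t\in[0,1]\colon \mu(t)-\mu(0)>c\}\big),
\]
where $c>0$ and $\lambda$ is the Lebesgue measure. They estimate $T_c^+$ by a smoothed rearrangement of a local linear estimator, following \citet{DNP}. Their main result, Theorem 4.1, states that this estimator is asymptotically normal, even if derivatives of $\mu$ vanish at the points where the level $c$ is attained. (All references to their paper are to its arXiv version.)

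Limit theorems for plug-in estimates of level sets usually exclude such critical points [see, for example, \citet{MP}]. Subsequent work on relevant gradual changes has concentrated on maximal deviations and related functionals [see \citet{BDH}, \citet{BD} and \citet{Hb}], and we know of no proof of the theorem other than the original one. That proof confines the second order term of a Taylor expansion to a small set, using a uniform rate for the local linear estimator and a lemma on the geometry of level sets. It then replaces the errors by Gaussian variables through the strong approximation of \citet{Zhou}, which remains a standard tool in this area [see \citet{Ha}]. Finally, it computes the variance separately in two bandwidth regimes.

We retain the linear term of \citet{DNP} and \citet{DW}, and simplify each of these three steps. First, the integrated kernel $F$ in the definition of the estimator satisfies
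\begin{equation}\label{key}
|F(x+y)-F(x)-F'(x)y|\le \frac{Cy^2}{1+x^2}\qquad\text{for all }x,y\in\R .
\end{equation}
The factor $(1+x^2)^{-1}$ performs the localization. As the bound is deterministic and holds everywhere, we can take expectations, and only the pointwise mean squared error of the local linear estimator is needed. Second, the linear term is a single weighted sum of the errors, for which Lyapunov's central limit theorem suffices. Third, its variance is a double integral of the autocorrelation function of a kernel, whose limit in all regimes follows from one application of bounded convergence.

The two auxiliary lemmas are of a familiar type. We prove them in full and claim no novelty for them. The first combines the blocks of \citet{Bern} with projections and an approximation by finitely dependent variables [see \citet{Hannan}, \citet{Wu} and \citet{LL}]. Closely related limit theorems for weighted sums are due to \citet{PU}, \citet{KVW} and \citet{DRW}. The second is the usual equivalent kernel calculation [see \citet{FG}], which \citet{DW} also use.

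The theorem cannot be proved literally as printed. Its part (a) centers the estimator at $T_c^+$, whereas the original proof centers it at a smoothed version $T_{N,c}^+$. The difference need not be negligible, and the printed assertion is false in general. We prove part (a) with the centering $T_{N,c}^+$, and with the centering $T_c^+$ in every case in which that assertion is true. Part (b) needs two smaller corrections, which are listed in Remark \ref{rem1}.

Section \ref{sec2} contains the definitions and assumptions. The limit theorem is stated in Section \ref{sec3}, where we also discuss the centering. The proofs are given in Section \ref{sec4} and the two auxiliary lemmas in Section \ref{sec5}.

\section{Estimation and basic assumptions}\label{sec2}

\subsection{The mass excess estimator}

Let $b=b_n$ and $h=h_n$ be bandwidths and let $N=N_n$ be a number of knots. The local linear estimator $\hat\mu_b(t)$ is the first coordinate of the minimizer of
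\[
(\beta_0,\beta_1)\mapsto\sum_{j=1}^n\big(X_{j,n}-\beta_0-\beta_1(j/n-t)\big)^2K\Big(\frac{j/n-t}{b}\Big),
\]
and $\tilde\mu_b=2\hat\mu_{b/\sqrt2}-\hat\mu_b$ is its Jackknife version [see \citet{SS}]. For a second kernel $K_d$ put $F(x)=\int_{-\infty}^xK_d(u)\,du$. The estimator of \citet{DW} and its deterministic counterpart can be written as
\[
\tilde T_{N,c}^+=\frac1N\sum_{i=1}^NF\Big(\frac{\tilde\mu_b(i/N)-\tilde\mu_b(0)-c}{h}\Big),\qquad
T_{N,c}^+=\frac1N\sum_{i=1}^NF\Big(\frac{g(i/N)}{h}\Big),
\]
where $g(t)=\mu(t)-\mu(0)-c$.

\begin{assumption}\label{A1}
The kernels $K$ and $K_d$ are symmetric, vanish outside $[-1,1]$ and integrate to $1$. Moreover, $K$ is non-negative and of bounded variation, and $K_d$ is Lipschitz continuous on $\R$.
\end{assumption}

\citet{DW} do not list all these conditions, but their proofs use bounded derivatives of both kernels. In fact continuity of $K_d$ is enough (see Remark \ref{rem3}).

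\begin{assumption}\label{A2}~
\begin{description}
\item[(a)] The function $\mu$ has a Lipschitz continuous second derivative on $[0,1]$.
\item[(b)] The function $g$ has finitely many roots $t_1,\dots,t_k$, where $k\ge1$, and they lie in $(0,1)$. Each root $t_l$ has a finite {\it critical order} $v_l\ge0$. This means that $\mu$ is $v_l+1$ times differentiable near $t_l$, that $\mu^{(s)}(t_l)=0$ for $1\le s\le v_l$, and that
\[
\kappa_l:=\mu^{(v_l+1)}(t_l)/(v_l+1)!\neq0 .
\]
\end{description}
\end{assumption}

With $\mu_{i,K}=\int_0^1x^iK(x)\,dx$ and $c_{0,K}=\mu_{0,K}\mu_{2,K}-\mu_{1,K}^2>0$ define
\begin{align*}
K^*(x)&=2\sqrt2K(\sqrt2x)-K(x), & \bar K(x)&=(\mu_{2,K}-x\mu_{1,K})K(x)/c_{0,K},\\
\bar K^*(x)&=2\sqrt2\bar K(\sqrt2x)-\bar K(x), & \Gamma(y)&=\int K^*(u)K^*(u+y)\,du .
\end{align*}
The function $\Gamma$ is even and continuous and has compact support.

\subsection{Locally stationary processes}

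We work in the framework of \citet{ZW}. Let $(\eta_j)_{j\in\Z}$ be independent and identically distributed, put $\FF_j=(\dots,\eta_{j-1},\eta_j)$, and obtain $\FF_j^*$ from $\FF_j$ by replacing $\eta_0$ with an independent copy. The errors in \eqref{model} are $\epsilon_{j,n}=G(j/n,\FF_j)$ for a measurable filter $G$. We write $\|\cdot\|_q$ for the $\mathcal L_q$-norm.

\begin{assumption}\label{A3}~
\begin{description}
\item[(a)] $\E G(t,\FF_0)=0$ for all $t$, $\sup_t\|G(t,\FF_0)\|_4<\infty$, and the map $t\mapsto G(t,\FF_0)$ is continuous from $[0,1]$ to $\mathcal L_2$.
\item[(b)] The numbers $\delta(i)=\sup_t\|G(t,\FF_i)-G(t,\FF_i^*)\|_2$ satisfy $\sum_{i\ge0}\delta(i)<\infty$.
\end{description}
\end{assumption}

The long-run variance is $\sigma^2(t)=\sum_{d\in\Z}\cov(G(t,\FF_0),G(t,\FF_d))$. Assumptions \ref{A2} and \ref{A3} follow from Assumptions 2.1, 2.2 and 4.1 of \citet{DW}, who require geometric decay of the dependence measure in $\mathcal L_4$. Their Assumption 4.2 is not needed.

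\section{Asymptotic normality and bias}\label{sec3}

\subsection{The limit distribution}

We use the notation
\[
v=\max_{l} v_l,\qquad m=v+1,\qquad a=h^{1/m},\qquad A_n=\sqrt{nb}\,\frac ha=\sqrt{nb}\,h^{\frac v{v+1}} .
\]
Let $L=\{l\colon v_l=v\}$ be the set of roots of maximal order, and put $\theta_l=|\kappa_l|^{-1/m}$ for $l\in L$. For $r\in[0,\infty]$ define
\begin{align*}
V_1(r)&=\sum_{l\in L}\sigma^2(t_l)\,\theta_l^2\iint\Gamma\Big(\frac{\theta_l(z_1-z_2)}{r}\Big)K_d(z_1^m)K_d(z_2^m)\,dz_1dz_2,\\
V_2&=\sigma^2(0)\Big(\sum_{l\in L}\theta_l\int K_d(z^m)\,dz\Big)^2\int_0^1\bar K^*(x)^2dx .
\end{align*}
Here the factor $\Gamma(\cdot)$ is read as $\Gamma(0)$ if $r=\infty$ and as $0$ if $r=0$.

\begin{theorem}\label{thm}
Suppose that Assumptions \ref{A1}, \ref{A2} and \ref{A3} hold, that $b\to0$ and $h\to0$, and that
\begin{equation}\label{bw}
nb^7\to0,\qquad nbh^2\to\infty,\qquad Na\to\infty,\qquad b/a\to r\in[0,\infty].
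\end{equation}
Then
\[
A_n\big(\tilde T_{N,c}^+-T_{N,c}^+\big)\convd\NN\big(0,V_1(r)+V_2\big).
\]
\end{theorem}

The next result is Theorem 4.1 of \citet{DW} in corrected form. Their bandwidth conditions are
\begin{equation}\label{bwDW}
b,\,h\to0,\qquad nbh,\ nb^2,\ Nb,\ Nh\to\infty,\qquad \Big(b^3+\frac{\log n}{\sqrt{nb}}\Big)\log n=o(h),
\end{equation}
together with a condition on
\[
R_n=\Big(b^6+\frac1{nb}\Big)\frac a{h^2}+\Big(b^3+\frac1{nb}+\frac{n^{1/4}\log^2n}{nb}\Big)\frac ah+\Big(\frac1{Nb}+\frac1{Nh}\Big)\min\{a,b\}.
\]

\begin{corollary}\label{cor}
Suppose that Assumptions \ref{A1}, \ref{A2}, \ref{A3} and the conditions \eqref{bwDW} hold.

\smallskip\noindent
{\rm(a)} If $b/a\to\infty$ and $A_n(R_n+1/N)\to0$, then $A_n(\tilde T_{N,c}^+-T_{N,c}^+)\convd\NN(0,\sigma_1^2+V_2)$, where
\[
\sigma_1^2=\Big(\int K_d(z^m)\,dz\Big)^2\sum_{l\in L}\sigma^2(t_l)\,\theta_l^2\int K^*(x)^2dx .
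\]
The same is true with $T_c^+$ in place of $T_{N,c}^+$ if and only if
\begin{equation}\label{cent}
A_n(T_{N,c}^+-T_c^+)\to0 .
\end{equation}
{\rm(b)} Let $b/a\to r\in[0,\infty)$ and $\sqrt{a/b}\,A_nR_n\to0$. If $r>0$, then
\[
\sqrt{nh}\,h^{\frac v{2(v+1)}}\big(\tilde T_{N,c}^+-T_{N,c}^+\big)\convd\NN(0,\rho_1^2+V_2/r),
\]
where
\[
\rho_1^2=\sum_{l\in L}\sigma^2(t_l)\,\theta_l\iiint K^*(u_1)K^*(u_2)K_d(z^m)K_d\Big(\Big(z+\frac{r(u_2-u_1)}{\theta_l}\Big)^m\Big)du_1du_2dz .
\]
If $r=0$, then $A_n(\tilde T_{N,c}^+-T_{N,c}^+)\convd\NN(0,V_2)$.
\end{corollary}

\begin{remark}\label{rem1}
The constants $\sigma_1^2$ and $V_2$ coincide with $\sigma_1^{2,+}$ and $\sigma_2^{2,+}$ of \citet{DW}. Corollary \ref{cor} departs from their statement in three places.
\begin{description}
\item[(i)] Their part (a) uses the centering $T_c^+$ without condition \eqref{cent}. Example \ref{ex} shows that this is not possible.
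\item[(ii)] Their formula for $\rho_1^2$ contains $|\mu^{(m)}(t_l)|^{-2/m}$. The correct exponent is $-1/m$, as in the calculation in their appendix.
\item[(iii)] Their part (b) admits $r=0$, where the stated variance contains $V_2/r$ and is undefined. The correct normalization in this case is $A_n$.
\end{description}
The last case is not marginal. Each of \eqref{bw} and \eqref{bwDW} implies $b^3=o(h)$, so $r=0$ is the only possibility if $v\ge2$.
\end{remark}

\subsection{The smoothing bias}

By the last remark, part (a) of Corollary \ref{cor} concerns only the orders $v=0$ and $v=1$. For these we can evaluate the difference in \eqref{cent}. A term of order $h^2$ as in part (a) below already occurs for monotone functions in \citet{DNP}.

\begin{proposition}\label{prop}
Suppose that Assumptions \ref{A1} and \ref{A2} hold, and let $h\to0$ and $N\to\infty$.

\smallskip\noindent
{\rm(a)} If $v=0$, then $T_{N,c}^+-T_c^+=h^2(B_0+o(1))+O(1/N)$, where
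\[
B_0=\frac12\int x^2K_d(x)\,dx\,\sum_{l=1}^k\frac{\mu''(t_l)}{|\mu'(t_l)|^3}.
\]
{\rm(b)} If $v=1$, then $T_{N,c}^+-T_c^+=h^{1/2}(B_1+o(1))+O(1/N)$, where
\[
B_1=-\int|x|^{1/2}K_d(x)\,dx\,\sum_{l\in L}\sign(\kappa_l)\,\theta_l .
\]
\end{proposition}

Consider the situation of Corollary \ref{cor}(a). If $v=0$, condition \eqref{cent} holds whenever $nbh^4\to0$, and for $B_0\ne0$ only then. If $v=1$ and $B_1\neq0$, it always fails, because $A_nh^{1/2}=\sqrt{nb}\,h\to\infty$.

\begin{example}\label{ex}
Let $\mu(t)=8t(1-t)$, let the errors be independent and standard normal, and let $K$ and $K_d$ be the Epanechnikov kernel. Choose $N=n$ and $b=n^{-1/6}$. In both of the following cases all hypotheses of Theorem 4.1(a) of \citet{DW} are satisfied.
\begin{description}
\item[(i)] Let $c=2$ and $h=n^{-3/8}$. Then $v=1$, $b/a=n^{1/48}$ and $A_n(R_n+1/N)=O(n^{-1/24})$. Since $T_c^+=0$, the variable $A_n(\tilde T_{N,c}^+-T_c^+)$ is non-negative. It cannot converge to a non-degenerate centered normal distribution.
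\item[(ii)] Let $c=1$ and $h=n^{-1/5}$. Then $v=0$, $b/a=n^{1/30}$ and $A_n(R_n+1/N)=O(n^{-1/12})$. Since $B_0<0$ and $A_nh^2=n^{1/60}$, the variable $A_n(\tilde T_{N,c}^+-T_c^+)$ tends to $-\infty$ in probability.
\end{description}
\end{example}

\section{Proofs of main results}\label{sec4}

From now on $n$ is sufficiently large, and $C$ stands for positive constants that do not depend on $n$ or $t$. A {\it weight vector} is a real sequence $w=(w_j)_{j\in\Z}$ that vanishes outside $\{1,\dots,n\}$. We write $|w|_2$ for its Euclidean norm and put
\[
\nabla w=(w_{j+1}-w_j)_{j\in\Z},\qquad S(w)=\sum_{j=1}^nw_j\epsilon_{j,n}.
\]
Let $Z(t)=\sqrt{nb}\,(\tilde\mu_b(t)-\mu(t))$, and define weight vectors $e_0$ and $e_t$, $t\in[b,1-b]$, by
\[
e_{0,j}=\frac1{\sqrt{nb}}\bar K^*\Big(\frac{j}{nb}\Big),\qquad e_{t,j}=\frac1{\sqrt{nb}}K^*\Big(\frac{j/n-t}{b}\Big),\qquad j=1,\dots,n.
\]
Note that \eqref{bw} implies $nb\to\infty$. A Riemann sum of a function of bounded variation differs from the integral by at most the mesh times the variation. Since the kernels have bounded variation, we obtain uniformly in $s,t\in[b,1-b]$
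\begin{equation}\label{gram}
\langle e_s,e_t\rangle=\Gamma\Big(\frac{s-t}b\Big)+o(1),\qquad |e_0|_2^2=\int_0^1\bar K^*(x)^2dx+o(1),\qquad |\nabla e_t|_2+|\nabla e_0|_2\le\frac C{\sqrt{nb}} .
\end{equation}

\subsection{Proof of Theorem \ref{thm}}

By Taylor's formula at the roots and compactness,
\begin{equation}\label{taylor}
g(t)=(\kappa_l+o(1))(t-t_l)^{v_l+1}\quad(t\to t_l),\qquad |g(t)|\ge C^{-1}\min_l|t-t_l|^m\quad(0\le t\le1).
\end{equation}
Write $g_i=g(i/N)$. Using $h=a^m$ and $Na\to\infty$, and comparing the inner sum below with an integral, we get
\begin{equation}\label{mass}
\frac1{Na}\sum_{i=1}^N\frac{h^2}{h^2+g_i^2}\le\sum_{l=1}^k\frac C{Na}\sum_{i=1}^N\frac1{1+|(i/N-t_l)/a|^{2m}}\le C .
\end{equation}

\noindent{\it Step 1: linearization.}
We first verify \eqref{key}. For $|x|\le2$ it holds because $F'=K_d$ is Lipschitz continuous. For $|x|>2$ we have $K_d(x)=0$, and $F(x+y)=F(x)$ unless $|y|\ge|x|/2$. As $F$ is bounded, the left-hand side of \eqref{key} is then at most $Cy^2/x^2$.

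The estimation error $D(t)=(Z(t)-Z(0))/\sqrt{nb}$ satisfies
\begin{equation}\label{mse}
\E D(t)^2\le C\Big(\frac1{nb}+b^4g(t)^2\Big),\qquad 0\le t\le1 .
\end{equation}
For $t\in[b,1-b]$ this follows from Lemmas \ref{lemLL}(b) and \ref{lemCLT}(a). For the remaining $t$ it follows from Lemma \ref{lemLL}(a), because $|g|$ is bounded away from zero near $0$ and $1$.

Let $\nu_n$ be the signed measure with mass $K_d(g_i/h)/(Na)$ at $i/N$, $i=1,\dots,N$. We apply \eqref{key} with $x=g_i/h$ and $y=D(i/N)/h$, sum over $i$ and take expectations. By \eqref{mse}, \eqref{mass} and $h\le a$,
\begin{align}
\E\Big|A_n\big(\tilde T_{N,c}^+-T_{N,c}^+\big)-\int\big(Z(t)-Z(0)\big)\nu_n(dt)\Big|
&\le\frac{CA_n}N\sum_{i=1}^N\frac{(nb)^{-1}+b^4g_i^2}{h^2+g_i^2}\notag\\
&\le C\Big(\frac1{\sqrt{nb}\,h}+\sqrt{nb}\,b^4\Big)\to0 .\label{lin}
\end{align}

\noindent{\it Step 2: reduction to a weighted sum.}
By \eqref{mass} the total variation of $\nu_n$ is bounded. By \eqref{taylor} there is a constant $M$ such that $\nu_n=\sum_l\nu_{n,l}$, where $\nu_{n,l}$ is the restriction of $\nu_n$ to $[t_l-Ma,t_l+Ma]\subset[b,1-b]$. Lemma \ref{lemLL}(b) therefore shows that the integral in \eqref{lin} equals $S(w)+o_P(1)$, where
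\[
w=\sum_{l=1}^kw^{(l)}-\nu_n([0,1])\,e_0,\qquad w^{(l)}=\int e_t\,\nu_{n,l}(dt).
\]
From \eqref{gram} and the triangle inequality we have $|w|_2\le C$ and $|\nabla w|_2\to0$. By Lemma \ref{lemCLT}(b) it only remains to show that $\sum_jw_j^2\sigma^2(j/n)\to V_1(r)+V_2$.

The vectors $e_0,w^{(1)},\dots,w^{(k)}$ vanish unless $j/n$ is within $Ma+b$ of $0,t_1,\dots,t_k$, respectively. Their supports are thus disjoint. Since $\sigma^2$ is continuous (Lemma \ref{lemCLT}), \eqref{gram} gives
\begin{align}
\sum_jw_j^2\sigma^2(j/n)={}&\sum_{l=1}^k\sigma^2(t_l)\iint\Gamma\Big(\frac{s-t}b\Big)\nu_{n,l}(ds)\nu_{n,l}(dt)\notag\\
&+\sigma^2(0)\,\nu_n([0,1])^2\int_0^1\bar K^*(x)^2dx+o(1).\label{var}
\end{align}

\noindent{\it Step 3: passage to the limit.}
Fix $l$ and put $\tau_n(z)=\lceil N(t_l+az)\rceil/N$. Each knot is the value of $\tau_n$ on an interval of length $1/(Na)$. Hence, for every function $f$,
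\[
\int f\,d\nu_{n,l}=\int_{-M-1}^{M+1}f(\tau_n(z))\,K_d\Big(\frac{g(\tau_n(z))}h\Big)dz .
\]
Because $Na\to\infty$, we have $(\tau_n(z)-t_l)/a\to z$. Together with \eqref{taylor} this yields, for $z\ne0$ and $z_1\ne z_2$,
\[
\frac{g(\tau_n(z))}h=\big(\kappa_lz^{v_l+1}+o(1)\big)a^{v_l-v},\qquad
\frac{\tau_n(z_1)-\tau_n(z_2)}b\to\frac{z_1-z_2}r\in[-\infty,\infty].
\]
In particular, $K_d(g(\tau_n(z))/h)$ tends to $K_d(\kappa_lz^m)=K_d((z/\theta_l)^m)$ if $l\in L$, and to $0$ otherwise. We may assume $M\ge\theta_l$ for all $l\in L$, so these limits vanish outside the range of integration. By bounded convergence and the substitution $z\mapsto\theta_lz$, the two terms in \eqref{var} converge to $V_1(r)$ and $V_2$. \qed

\begin{remark}\label{rem3}
The theorem remains true if $K_d$ is only continuous. For every $\varepsilon>0$, uniform continuity gives \eqref{key} with a constant depending on $\varepsilon$ and an additional term $\varepsilon|y|\mathbf 1(|x|\le2)$. By \eqref{mse} and \eqref{mass} this term adds at most $C\varepsilon$ to \eqref{lin}, with $C$ independent of $\varepsilon$. Steps 2 and 3 use only the continuity of $K_d$.
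\end{remark}

\subsection{Proof of Corollary \ref{cor}}

Conditions \eqref{bwDW} imply $nbh^2\to\infty$ and $Na\ge Nh\to\infty$. In both parts we have $\sqrt{nb}\,b^3\le A_nR_n\to0$. So \eqref{bw} holds and Theorem \ref{thm} applies.

Part (a) follows from $V_1(\infty)=\sigma_1^2$ and the fact that a deterministic shift preserves a weak limit if and only if it tends to zero. In part (b) the case $r=0$ follows from $V_1(0)=0$. For $r>0$ the normalizing factor equals $\sqrt{a/b}\,A_n$, so the limiting variance is $(V_1(r)+V_2)/r$. The substitution $z_2=z_1+ry/\theta_l$ and the definition of $\Gamma$ show that $V_1(r)/r=\rho_1^2$. \qed

\subsection{Proof of Proposition \ref{prop}}

Let $\Lambda(y)=\lambda(\{t\colon g(t)>y\})$, so that $\Lambda(0)=T_c^+$. Near each root, $g$ is strictly monotone on either side. For small $|y|$ the set $\{g>y\}$ therefore consists of a bounded number of intervals, and the proportion of knots in it is $\Lambda(y)+O(1/N)$. Since $F(g_i/h)=\int K_d(x)\mathbf 1(g_i>hx)\,dx$ and $K_d$ is symmetric,
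\begin{equation}\label{layer}
T_{N,c}^+-T_c^+=\frac12\int K_d(x)\big(\Lambda(hx)+\Lambda(-hx)-2\Lambda(0)\big)dx+O(1/N).
\end{equation}
If $v=0$, the equation $g(t)=y$ has exactly $k$ solutions $t_l(y)$ for small $|y|$. They are twice continuously differentiable in $y$, and $\Lambda(y)=\text{const}-\sum_l\sign(\mu'(t_l))\,t_l(y)$. Hence $\Lambda''(0)=\sum_l\mu''(t_l)/|\mu'(t_l)|^3$, and (a) follows from \eqref{layer}.

If $v=1$, the roots of order $0$ contribute $O(|y|)$ to $\Lambda(y)-\Lambda(0)$. By \eqref{taylor}, a root with $l\in L$ contributes $-2\sign(\kappa_l)\theta_l|y|^{1/2}(1+o(1))$ if $\kappa_ly>0$, and nothing otherwise. Inserting this in \eqref{layer} gives (b). \qed

\section{Some technical results}\label{sec5}

\subsection{Weighted sums of locally stationary processes}

\begin{lemma}\label{lemCLT}
If Assumption \ref{A3} holds, then $\sigma^2$ is continuous and the following statements are true.

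\smallskip\noindent
{\rm(a)} $\|S(w)\|_2\le C|w|_2$ for every weight vector $w$.

\smallskip\noindent
{\rm(b)} If a sequence of weight vectors satisfies $|w|_2\le C$, $|\nabla w|_2\to0$ and $\sum_jw_j^2\sigma^2(j/n)\to V$, then $S(w)\convd\NN(0,V)$.
\end{lemma}

\noindent{\it Proof.}
Let $\E_{j,i}$ be the conditional expectation given $\eta_{j-i+1},\dots,\eta_j$, with $\E_{j,0}=\E$. By martingale convergence,
\[
G(t,\FF_j)=\sum_{i\ge0}\xi_{j,i}(t)\quad\text{in }\mathcal L_2,\qquad \xi_{j,i}(t)=(\E_{j,i+1}-\E_{j,i})G(t,\FF_j).
\]
If $G'$ arises from $G(t,\FF_j)$ by replacing $\eta_{j-i}$ with an independent copy, then $\xi_{j,i}(t)=\E_{j,i+1}(G(t,\FF_j)-G')$. Hence $\|\xi_{j,i}(t)\|_2\le\delta(i)$. Moreover, $\xi_{j,i}(t)$ is a function of $\eta_{j-i},\dots,\eta_j$ whose integral over $\eta_{j-i}$ vanishes. So $\xi_{j,i}(s)$ and $\xi_{j',i'}(t)$ are orthogonal unless $j-i=j'-i'$. With $S_p(w)=\sum_jw_j\E_{j,p}\epsilon_{j,n}$ we obtain
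\begin{gather}
\|S(w)-S_p(w)\|_2\le\sum_{i\ge p}\Big\|\sum_jw_j\xi_{j,i}(j/n)\Big\|_2\le|w|_2\sum_{i\ge p}\delta(i),\label{approx}\\
|\cov(G(s,\FF_j),G(t,\FF_{j+d}))|\le\gamma_d:=\sum_{i\ge0}\delta(i)\delta(i+|d|).\label{cov}
\end{gather}
The case $p=0$ of \eqref{approx} is (a). As $\sum_d\gamma_d<\infty$, the series defining $\sigma^2$ converges uniformly, and $\sigma^2$ is continuous.

To prove (b), we first write $\Var S(w)-\sum_jw_j^2\sigma^2(j/n)$ as
\[
\sum_{d\in\Z}\sum_j\Big(w_jw_{j+d}\cov(\epsilon_{j,n},\epsilon_{j+d,n})-w_j^2\cov\big(G(j/n,\FF_0),G(j/n,\FF_d)\big)\Big).
\]
By \eqref{cov} the inner sum is at most $2|w|_2^2\gamma_d$ in absolute value. For fixed $d$ it tends to zero, since $\sum_j(w_{j+d}-w_j)^2\le d^2|\nabla w|_2^2\to0$ and $G$ is uniformly continuous in $\mathcal L_2$. Thus $\Var S(w)\to V$, which settles the case $V=0$.

Now let $V>0$. We have $\max_jw_j^2\le\sum_j|w_{j+1}^2-w_j^2|\le2|w|_2|\nabla w|_2\to0$, so there are integers $p=p_n\to\infty$ with $p^6\max_jw_j^2\to0$. Cut $\Z$ into blocks of length $p$ and color the blocks periodically with $p$ colors. One color carries at most the fraction $1/p$ of $|w|_2^2$. Let $w'$ be $w$ with the entries of this color set to zero. Then (a) and \eqref{approx} give $\|S(w)-S_p(w')\|_2\to0$, and in particular $\Var S_p(w')\to V$.

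Each run $B$ of indices between two consecutive deleted blocks has at most $p^2$ elements. The centered variables $Y_B=\sum_{j\in B}w_j\E_{j,p}\epsilon_{j,n}$ are independent, because they are functions of disjoint sets of innovations. They add up to $S_p(w')$, and
\[
\sum_B\E Y_B^4\le C\sum_B\Big(\sum_{j\in B}|w_j|\Big)^4\le Cp^6\sum_jw_j^4\le Cp^6\max_jw_j^2\to0 .
\]
Lyapunov's central limit theorem completes the proof. \qed

\subsection{Pointwise bounds for the Jackknife estimator}

\begin{lemma}\label{lemLL}
If Assumptions \ref{A1}, \ref{A2}(a) and \ref{A3} hold, $nb\to\infty$ and $nb^7\to0$, then
\[
{\rm(a)}\ \sup_{t\in[0,1]}\|Z(t)\|_2\le C\big(1+\sqrt{nb}\,b^2\big),\qquad
{\rm(b)}\ \sup_{t\in\{0\}\cup[b,1-b]}\|Z(t)-S(e_t)\|_2\to0 .
\]
\end{lemma}

\noindent{\it Proof.}
All estimates are uniform in $t$. Put $u_j=(j/n-t)/b$ and $J=[-t/b,(1-t)/b]\cap[-1,1]$. The normal equations give $\hat\mu_b(t)=\sum_{j=1}^n\ell_jX_{j,n}$, where
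\[
\ell_j=\frac{(s_2-s_1u_j)K(u_j)}{nb\,(s_0s_2-s_1^2)},\qquad s_i=\frac1{nb}\sum_{j=1}^nu_j^iK(u_j)=\int_Ju^iK(u)\,du+O\Big(\frac1{nb}\Big).
\]
The interval $J$ contains $[0,1]$ or $[-1,0]$, so
\[
s_0s_2-s_1^2=\frac12\int_J\int_J(u-u')^2K(u)K(u')\,du\,du'+o(1)\ge c_{0,K}+o(1).
\]
Thus there are $O(nb)$ non-zero weights $\ell_j$, each of order $1/(nb)$. Since $\sum_j\ell_j=1$ and $\sum_j\ell_ju_j=0$, Taylor's formula yields
\begin{equation}\label{bias}
\E\hat\mu_b(t)-\mu(t)=\frac{b^2\mu''(t)}2\,\frac{s_2^2-s_1s_3}{s_0s_2-s_1^2}+O(b^3).
\end{equation}
Together with Lemma \ref{lemCLT}(a), for the bandwidths $b$ and $b/\sqrt2$, this proves (a).

For both bandwidths we have $J=[-1,1]$ if $t\in[b,1-b]$, and $J=[0,1]$ if $t=0$. For these $t$ the leading terms in \eqref{bias} therefore cancel in $2\hat\mu_{b/\sqrt2}-\hat\mu_b$ up to $O(b/n)$, and $\E Z(t)=O(\sqrt{nb}\,(b^3+b/n))\to0$. In the two cases $nb\,\ell_j$ equals $K(u_j)$ and $\bar K(u_j)$, respectively, up to an error $O(1/(nb))$ that vanishes for $|u_j|>1$. Consequently $Z(t)-\E Z(t)=S(w)$ for a weight vector with $|w-e_t|_2=O(1/(nb))$, and (b) follows from Lemma \ref{lemCLT}(a). \qed

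\end{document}
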